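# Tight Quantum Query Bounds for High-Accuracy Nondegenerate SDP with Separately Stored Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the coefficient of $\log(1/\epsilon)$ can be in the cost of a quantum algorithm for semidefinite programming (SDP). Each of the $m$ constraint matrices, of size $n\times n$, may be preprocessed separately into any data structure or computing device. The solver queries these in superposition through a $w$-qubit bus.

Take any nondegenerate, strictly complementary SDP whose primal optimum has rank $r$, and put $d=nr-r(r-1)/2$. As $\epsilon\to0$, solving all programs in a small fixed ball around it takes at least $(1-o(1))\,md\log_2(1/\epsilon)/(4w)$ quantum queries, and $(1+o(1))\,md\log_2(1/\epsilon)/w$ classical queries suffice. So the quantum saving is at most a factor of four near every such program. The largest coefficient among these programs is $\Theta(m^{3/2}n/w)$.

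We also treat programs whose constraint matrix, slack and Hessian are well conditioned along the whole central path. After separate preprocessing, their optimal dependence on dimension is $m^2$ up to logarithms, and a classical algorithm attains it. On this class, the time bound $(mn^{1.5}+n^3)\,\mathrm{poly}(\kappa,\log(mn/\epsilon))$ stated by Huang, Jiang, Song, Tao and Zhang cannot hold for $m\ge n^{1.5+\Omega(1)}$.

## 1 Introduction

We study the following pair of problems.

**Definition 1.1** (Semidefinite programming). An instance $\mathcal I=(A_1,\dots,A_m,b,C)$ consists of symmetric matrices $A_i,C\in\mathbb R^{n\times n}$ and a vector $b\in\mathbb R^m$. Its primal and dual programs are
$$\max\{\langle C,X\rangle:\langle A_i,X\rangle=b_i\ \forall i,\ X\succeq0\},\qquad \min\Big\{b^\top y: S(y):=\sum_i y_iA_i-C\succeq0\Big\}.$$
A vector $y$ is an *$\epsilon$-solution* if $b^\top y\le \mathrm{OPT}+\epsilon$ and $S(y)\succeq-\epsilon I$.

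An instance has about $mn^2$ entries. For $m=\Theta(n^2)$, the robust interior point method has led to two high-accuracy results.

- A classical algorithm [HJS+22a] runs in roughly $m^\omega+m^{2+1/4}$ time.
- A quantum algorithm [HJS+22b] is stated to run in $(mn^{1.5}+n^3)\,\mathrm{poly}(\kappa,\log(mn/\epsilon))$ time. Here $\kappa$ bounds the condition numbers of the constraint matrix, the slack and the Hessian.

The second bound is smaller than the input. This alone is no contradiction, because the matrices are assumed to sit in data structures in quantum random access memory (QRAM). To find the limit of such results, one has to allow every choice of data structure and ask about favorable instances as well as worst-case ones.

> *Near a given SDP, and with the best data structure for each constraint, what does one more bit of accuracy cost a quantum solver?*

We answer this within a factor of four for every nondegenerate, strictly complementary SDP. These programs are *regular* in the sense of Definition 6.1.

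In our *separate storage* model, each $A_i$ is held by its own device, which has unlimited memory and computing power. The solver knows $b$ and $C$. A query sends $w$ qubits to a device, addressed in superposition, and gets them back. Only queries are counted. Logarithms are in base two.

**Theorem 1.2** (Main result, informal version of Theorems 8.4 and 9.1). *Fix a regular SDP with optimal primal rank $r$, a sufficiently small ball of instances around it, and $w$. Put $d=nr-r(r-1)/2$. Under separate storage, as $\epsilon\to0$:*

1. *Every quantum solver that finds $\epsilon$-solutions on this ball makes at least $(1-o(1))\frac{md}{4w}\log(1/\epsilon)$ queries.*
2. *A deterministic classical solver, with suitable classical devices, finds exactly feasible $\epsilon$-solutions on this ball with $(1+o(1))\frac{md}{w}\log(1/\epsilon)$ queries.*

If the regularity constant is polynomial in $n$, the lower bound $\Omega(md\log(1/\epsilon)/w)$ already holds at inverse-polynomial radius and accuracy. Every regular SDP has $m^2\le md\le\sqrt2\,m^{3/2}n$. The upper order is attained for every $m\le n(n+1)/2$ (Lemma 6.5).

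Our second result concerns the instances that [HJS+22b] targets.

**Theorem 1.3** (Informal version of Theorems A.1 and A.2). *Let $3\le m\le n(n-1)/2$. Consider polynomially scaled SDPs with $b\ne0$ whose three condition numbers are at most $\kappa$ along the whole central path. Under separate storage, they need $\Omega(m^2\log(1/\epsilon)/w)$ quantum queries for $\kappa=4$ and $\epsilon\le n^{-c}$, where $c$ is an absolute constant. After each matrix is sketched separately, they can be solved classically with $\widetilde O(m^2\kappa\log(n/\epsilon))$ arithmetic operations.*

On this class, the bound of [HJS+22b] is therefore beaten classically for $m\le n^{1.5-\Omega(1)}$ and is false for $m\ge n^{1.5+\Omega(1)}$. Appendix A locates a gap in its proof. The classical result [HJS+22a] is not affected.

Two restrictions matter. Our lower bounds do not cover arbitrary joint preprocessing of all the constraints. The upper bound in Theorem 1.2 counts queries, and not the work done inside the solver or the devices.

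## 2 Barriers with existing lower bounds

**Hard instances: special or typical?** The known bounds [BS17, AGGW17] embed a Boolean function in a specially built linear program. They leave open a fast solver for other programs, such as well-conditioned or randomly perturbed ones.

**Memory: entries or data structures?** A reduction from search or counting relies on the solver reading single entries. It can fail once a data structure stores counts or sketches. The choice of storage changes the answer: a raw array can cost a factor of order $n/r$ more than the best devices (Theorems 8.4 and 9.1).

**Addresses in superposition.** A classical proof would select a device that is rarely queried and apply a two-party bound to it, as in [PVZ12]. A quantum solver can touch every device in every query, so this selection is not directly available.

## 3 Related Work

Table 1 lists quantum lower bounds for SDP.

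| Reference | Input model | Instances | Queries |
|---|---|---|---|
| [BS17] | Entries | Worst case | $\sqrt m+\sqrt n$ |
| [AGGW17] | Entries | Worst case, $m\le n$ | $m^{3/2}\sqrt n$ |
| [AG19] | Block encodings only | Worst case | $\sqrt m/\epsilon$ |
| Theorem 8.4 | Any separate storage | Near each regular SDP | $mnr\log(1/\epsilon)/w$ |
| Theorem 8.4, Lemma 6.5 | Any separate storage | Worst case | $m^{3/2}n\log(1/\epsilon)/w$ |
| Theorem A.1 | Any separate storage | $\kappa\le4$ | $m^2\log(1/\epsilon)/w$ |

*Table 1. Constants and normalization parameters are omitted. Our bounds need $\epsilon$ to be polynomially small, as specified in the theorems.*

Quantum interior point methods for SDP were developed in [KP20, ANTZ21, HJS+22b]. Recent high-accuracy lower bounds [Chi26, ACF+26] concern membership, evaluation and matrix–vector oracles.

The closest classical work is on distributed optimization [VWW20, GLP+24]. Ghadiri et al. prove that linear feasibility with $s$ servers, $k$ variables and $L$-bit data needs $\Omega(skL)$ bits, under a bound on the number of rounds. They also send only the middle bits of Richardson iterates, an idea that our upper bound shares. Montanaro and Shao [MS22] study a quantum coordinator model for regression with a quantum state as output.

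Our proof draws on several known ideas.

- Abelson [Abe80] bounded the number of smooth real-valued messages by the rank of a mixed Hessian. See [Gri07, BDH+26] for algebraic models.
- Lemma 8.2 is a version of Hörmander's oscillatory integral estimate [Hör73]. We prove it because we need its dependence on dimension.
- Lemma 8.1 combines the Yao–Kremer expansion of a protocol [Yao93, Kre95] with the polynomial method [BBC+01]. Its projection step resembles the product witnesses of [She12]. For oracles without memory, direct sums can also be approached through the adversary bound [BY23].

## 4 Our technique

### 4.1 Main steps

**Step 1: differentiate the optimal value.** The gradient of $\mathrm{OPT}$ in $A_i$ is $-y_iX$. By changing $b$ and $C$, we can move $X$ in any direction along the manifold of rank-$r$ matrices, which has dimension $d$. So every device interacts with the solver's input in $d$ independent directions.

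**Step 2: turn accuracy into a phase.** An accurate solver correlates with $e^{\mathbf i\lambda\mathrm{OPT}}$ for $\lambda$ of order $1/\epsilon$. By Step 1, this phase is nearly orthogonal, on average, to any fixed space of functions of $A_i$ with dimension well below $\epsilon^{-d}$.

**Step 3: find a rarely queried device in each term.** Expand the solver's output over pairs of query histories. In each term, some device occurs at most $2T/m$ times, where $T$ is the number of queries. Its factor lies in a space of dimension about $2^{4wT/m}$. Comparing with Step 2 gives $4wT/m\gtrsim d\log(1/\epsilon)$.

### 4.2 Overcoming the barriers

Step 1 works near every regular instance. Step 3 uses only the bus width, so it applies to every data structure. The rarely queried device may differ from term to term. This is harmless because the projections associated with different devices commute.

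The classical solver works with the same $d$ coordinates. It sends the range of $X$ to half the target precision and receives $d$ numbers to half precision. It then asks for the remaining digits of only $r(r+1)/2$ of them.

## 5 Preliminary

Write $\mathcal A(X)=(\langle A_i,X\rangle)_{i\le m}$, and let $\mathsf A\in\mathbb R^{m\times n^2}$ have rows $\mathrm{vec}(A_i)$. Instances and solution triples carry the Euclidean norm of all their entries. Linear maps carry the operator norm. For complex symmetric data, $\langle\cdot,\cdot\rangle$ is extended bilinearly.

If $X$ is primal optimal and there is no duality gap, then for every $y$,
$$b^\top y-\mathrm{OPT}=\langle X,S(y)\rangle.\tag{1}$$
Hence every $\epsilon$-solution satisfies
$$|b^\top y-\mathrm{OPT}|\le\epsilon\max\{1,\operatorname{tr}X\}.\tag{2}$$

## 6 Revisit of Nondegeneracy

For $z=(X,y,S)$ with $X,S$ symmetric, set
$$F(z;\mathcal I)=\Big(\mathcal A(X)-b,\ \sum_iy_iA_i-C-S,\ XS+SX\Big),\qquad J=\partial_zF.$$

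**Definition 6.1** (Regular instance). Let $K\ge\max\{m,n,2\}$. An instance $\mathcal I_0$ is *$K$-regular* if $F(\cdot\,;\mathcal I_0)$ has a zero $z^*=(X^*,y^*,S^*)$ with $X^*,S^*\succeq0$ and
$$\|\mathcal I_0\|,\ \|z^*\|,\ \|J(z^*;\mathcal I_0)^{-1}\|\le K,\qquad X^*+S^*\succeq I/K.$$
It is *regular* if this holds for some $K$. We put $r=\operatorname{rank}X^*$ and $d=nr-r(r-1)/2$.

Such a zero has $X^*S^*=0$, so it is optimal. Alizadeh, Haeberly and Overton proved that $J$ is invertible at any primal and dual nondegenerate, strictly complementary solution [AHO98]. They also proved that these properties are generic [AHO97]. We use only Definition 6.1.

In a suitable orthonormal basis, $X^*=\operatorname{diag}(W_0,0)$ and $S^*=\operatorname{diag}(0,S_2)$, with $W_0,S_2\succeq I/K$. Block notation refers to this basis. Let $\mathcal T$ be the $d$-dimensional space of symmetric matrices with zero lower-right block, and let $P_{\mathcal T}$ be the orthogonal projection onto it.

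**Lemma 6.2** (Perturbation). *Let $\mathcal I_0$ be $K$-regular and $\rho_0=1/(40K^3)$. For each complex $\mathcal I$ with $\|\mathcal I-\mathcal I_0\|<\rho_0$, the map $F(\cdot\,;\mathcal I)$ has a unique zero $z(\mathcal I)$ within distance $1/(10K)$ of $z^*$. This zero is holomorphic in $\mathcal I$. For real $\mathcal I$ it is optimal, and its $X$ has rank $r$.*

*Proof.* Let $J_0=J(z^*;\mathcal I_0)$. The formula for $F$ gives
$$\|J(z;\mathcal I)-J_0\|\le\|\mathcal I-\mathcal I_0\|+2\|z-z^*\|,\qquad\|F(z^*;\mathcal I)\|\le2K\|\mathcal I-\mathcal I_0\|.$$
So $z\mapsto z-J_0^{-1}F(z;\mathcal I)$ is $\frac12$-Lipschitz on the stated ball, and moves its center by at most $1/(20K)$. It therefore has a unique fixed point there. Its iterates from $z^*$ are real polynomials in $\mathcal I$ and converge uniformly. Thus $z(\mathcal I)$ is holomorphic, and real for real data.

For real data, $X$ has $r$ eigenvalues at least $0.9/K$, and the others have absolute value at most $0.1/K$. Also $X+S\succeq0.8I/K$. In an eigenbasis of $X$ we have $(\lambda_j+\lambda_k)S_{jk}=0$. Hence $S$ vanishes outside the block of small eigenvalues. On that block $S\succeq0.7I/K$, so the equations with $j=k$ force the small eigenvalues to be zero. Thus $X,S\succeq0$ and $XS=0$. ∎

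The function $v(\mathcal I)=b^\top y(\mathcal I)$ is therefore a holomorphic extension of $\mathrm{OPT}$, with $|v|\le4K^2$. For $E\in\mathcal T$, let $R(E)$ be the symmetric matrix with zero diagonal blocks and upper-right block $W_0^{-1}E_{12}S_2$. Then $\|R(E)\|_F\le K^2\|E\|_F$.

**Lemma 6.3** (Mixed derivative). *Let $\mathcal I_1$ be a real instance in this ball with the same $A_i$ as $\mathcal I_0$, and suppose $z(\mathcal I_1)=(X^*,y,S^*)$. Let $Y$ be symmetric and $E\in\mathcal T$. Add $sY$ to $A_i$ and $t(\mathcal A(E),R(E))$ to $(b,C)$. Then*
$$\partial_t\partial_s v\big|_{s=t=0}=-y_i\langle Y,E\rangle.$$

*Proof.* Take any real instance in the ball, with primal solution $X$. Add $sY$ to $A_i$, and call the new dual solution $(y(s),S(s))$. By (1), the value changes by
$$\langle X,S(s)\rangle-s\,y_i(s)\langle Y,X\rangle.$$
The first term is nonnegative and vanishes at $s=0$, so its derivative there is zero. Hence $\partial_sv=-y_i\langle Y,X\rangle$ at $s=0$.

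Block multiplication gives $ES^*-X^*R(E)=0$. So $(E,0,-R(E))$ solves the linearization of $F=0$ in the direction of $t$. The Jacobian is invertible by the estimate in Lemma 6.2, so this triple is $\partial_tz$. Now differentiate $-y_i\langle Y,X\rangle$ in $t$. ∎

The upper bound uses a smaller system of equations. For $Z\in\mathbb R^{(n-r)\times r}$, put
$$U=\begin{bmatrix}I&0\\Z&I\end{bmatrix},\qquad V=\begin{bmatrix}I\\Z\end{bmatrix}.$$
For $\xi=(y,W,Z)$, with $W$ symmetric of size $r$, define
$$\Psi(\xi)=\big(\mathcal A(VWV^\top)-b,\ P_{\mathcal T}(U^\top S(y)U)\big).$$
This system has $m+d$ equations and $m+d$ unknowns. It depends on $A_i$ only through $P_{\mathcal T}(U^\top A_iU)$. Near $\mathcal I_0$, the optimal solution gives a zero $\xi^\sharp=(y,X_{11},X_{21}X_{11}^{-1})$, which is analytic in the instance.

**Lemma 6.4** (Reduced system). *At $\mathcal I_0$, the derivative $\Psi'(\xi^\sharp)$ is invertible. The map $u\mapsto\sum_iu_i(A_i)_{11}$ is onto the symmetric $r\times r$ matrices, and $r(r+1)/2\le m\le d$.*

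*Proof.* Let $(\dot y,\dot W,\dot Z)$ be in the kernel. Put $\dot S=\sum_i\dot y_iA_i$, and let $\dot X\in\mathcal T$ have $\dot X_{11}=\dot W$ and $\dot X_{21}=\dot ZW_0$. The kernel equations are
$$\mathcal A(\dot X)=0,\qquad\dot S_{11}=0,\qquad\dot S_{21}+S_2\dot Z=0.$$
They imply $\dot SX^*+S^*\dot X=0$. So $(\dot X,\dot y,\dot S)\in\ker J_0=\{0\}$, which proves invertibility.

Each group of linearized equations is therefore onto. The first involves only $\dot X\in\mathcal T$ and the second only $\dot y$. This gives the other claims. ∎

These are the familiar rank inequalities [AHO97, Pat98]. Every rank they allow occurs with a small regularity constant.

**Lemma 6.5** (All ranks occur). *If $1\le r\le n$ and $r(r+1)/2\le m\le d$, there is an $O(m+n)$-regular instance of rank $r$. In particular, for every $m\le n(n+1)/2$ there is one with $d=\Theta(n\sqrt m)$.*

*Proof.* Use the standard orthonormal basis of the symmetric matrices. Let the $A_i$ be all its elements in the upper-left block, together with $m-r(r+1)/2$ from the off-diagonal block. Set
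$$X^*=\operatorname{diag}(I_r,0),\quad S^*=I-X^*,\quad y^*=0,\quad b=\mathcal A(X^*),\quad C=-S^*.$$
The Jacobian splits, entry by entry, into maps of four types:
$$(\dot x,\dot y-\dot s,2\dot s),\quad(\dot x,\dot y-\dot s,\dot x+\dot s),\quad(-\dot s,\dot x+\dot s),\quad(-\dot s,2\dot x).$$
All four are invertible, so $\|J^{-1}\|=O(1)$.

For the last claim, take the largest $r$ with $r(r+1)/2\le m$. If $r=n$, then $m=d$. Otherwise $m-r(r+1)/2\le r\le r(n-r)$, so $m\le d$. Finally $r=\Theta(\sqrt m)$ and $nr/2\le d\le nr$. ∎

## 7 Quantum preliminaries

**Definition 7.1** (Separate storage). There are $M$ devices, and device $\ell$ holds an input $a_\ell$. It has a private register of any size, in an initial state $|\phi_\ell(a_\ell)\rangle$. It also has a unitary $U_\ell(a_\ell)$ acting on this register and a $w$-qubit bus. The state and the unitary are arbitrary measurable functions of $a_\ell$.

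The solver holds an input $x$, the bus, an address register and any workspace. A *query* applies
$$\sum_{\ell=0}^M|\ell\rangle\langle\ell|\otimes U_\ell(a_\ell),\qquad U_0=I.$$
Between queries, the solver applies arbitrary $x$-dependent unitaries to its own registers. It measures them at the end. All parties may share a random seed independent of the inputs. We write $T$ for the worst-case number of queries.

For SDP, device $i$ holds $A_i$ and the solver holds $(b,C)$. A device can be a QRAM table computed from $A_i$, in which case $w$ is the address length plus the word length. It can supply a block encoding of any function of $A_i$. It can also be a classical or quantum server that remembers earlier messages. QRAM written by the solver is part of its free workspace.

## 8 Quantum lower bound

Section 8.1 bounds the correlation of a solver with a function. Section 8.2 verifies the hypothesis of that bound for oscillating phases. Section 8.3 applies both to the optimal value.

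### 8.1 Direct sum

**Lemma 8.1** (Correlation bound). *Let $a_1,\dots,a_M,x$ be independent, and let $|\Phi(a,x)|\le1$. Suppose that for every $\ell$, every fixed value of the other $a_j$, and every $g\in L^2(a_\ell)$,*
$$\mathbb E_x\Big|\mathbb E_{a_\ell}\overline{g(a_\ell)}\,\Phi(a,x)\Big|^2\le\beta\|g\|^2.\tag{3}$$
*Let a $T$-query solver output a complex number $\zeta$ with $|\zeta|\le1$, and put $t=\lfloor2T/M\rfloor$. Then*
$$\big|\mathbb E[\zeta\overline\Phi]\big|^2\le2M(t+1)4^{wt}\beta.$$

*Proof.* It suffices to treat each value of the shared seed. Expand $U_\ell=\sum_{u,u'}|u\rangle\langle u'|\otimes U_\ell^{uu'}$ over basis states of the bus. For a word $\pi$ over the $4^w$ letters $(u,u')$, let $|\phi_\ell^\pi\rangle$ be the result of applying the corresponding operators to $|\phi_\ell\rangle$ in order.

By induction on the queries, the final state has the form
$$\sum_{|\pi_1|+\dots+|\pi_M|\le T}|\chi_{\pi_1,\dots,\pi_M}(x)\rangle\otimes\bigotimes_\ell|\phi_\ell^{\pi_\ell}(a_\ell)\rangle,$$
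where the vectors $\chi$ do not depend on $a$. So $p_x(a)=\mathbb E[\zeta\mid a,x]$ is a linear combination of products
$$\prod_\ell\langle\phi_\ell^{\pi'_\ell}(a_\ell)|\phi_\ell^{\pi_\ell}(a_\ell)\rangle,\qquad\sum_\ell(|\pi_\ell|+|\pi'_\ell|)\le2T.\tag{4}$$

Let $\mathcal V_\ell\subset L^2(a_\ell)$ be the span of the functions $\langle\phi_\ell^{\pi'}|\phi_\ell^\pi\rangle$ with $|\pi|+|\pi'|\le t$. This space does not depend on $x$, and
$$\dim\mathcal V_\ell\le\sum_{s=0}^t(s+1)4^{ws}\le2(t+1)4^{wt}.$$
Let $\Pi_\ell$ project onto $\mathcal V_\ell$ in the $\ell$-th tensor factor of $L^2(a)$. These orthogonal projections commute.

Every product (4) has some factor in its $\mathcal V_\ell$. Hence $Q=\prod_\ell(I-\Pi_\ell)$ annihilates $p_x$. Write $\Phi_x=\Phi(\cdot,x)$. Since $\|p_x\|\le1$ and $I-Q\preceq\sum_\ell\Pi_\ell$,
$$\big|\mathbb E_a[p_x\overline{\Phi_x}]\big|^2\le\|(I-Q)\Phi_x\|^2\le\sum_\ell\|\Pi_\ell\Phi_x\|^2.$$
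Applying (3) to an orthonormal basis of $\mathcal V_\ell$ gives $\mathbb E_x\|\Pi_\ell\Phi_x\|^2\le\beta\dim\mathcal V_\ell$. Average over $x$ and use Jensen's inequality. ∎

### 8.2 Oscillating phases

Let $f(a_1,\dots,a_M,x)$ have $N$ variables in all, with $d$ variables in each $a_\ell$. In this subsection $d\ge1$ is arbitrary. For $\Gamma\ge\max\{N,2\}$, call $f$ *$\Gamma$-admissible* if two conditions hold.

- On the complex ball of radius $1/\Gamma$ about $0$, it is holomorphic, bounded by $\Gamma$, and real at real points.
- Each mixed Hessian $G_\ell=\partial_x\partial_{a_\ell}f(0)$ satisfies $\|G_\ell u\|\ge\|u\|/\Gamma$ for all $u\in\mathbb R^d$.

**Lemma 8.2** (Oscillation). *Let $f$ be $\Gamma$-admissible, $h=10^{-3}\Gamma^{-7}$ and $\lambda>0$. Draw all coordinates independently from the density $c_d(1-s^2)^d$ on $[-1,1]$. Suppose that*
$$\gamma:=\Big(\frac{24d^2\Gamma^2}{\lambda h^2}\Big)^d\le1.$$
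*Then $\Phi(a,x)=e^{\mathbf i\lambda f(ha,hx)}$ satisfies (3) with $\beta=\gamma(1+\ln(1/\gamma))$.*

*Proof.* Since $1-s^2\ge1-|s|$, we have $c_d\le(d+1)/2\le d$.

On the ball of radius $1/(2\Gamma)$, Cauchy's estimate bounds the third derivatives of $f$ along unit vectors by $\Gamma(6\Gamma)^3$. If all coordinates of a point have modulus at most $2h$, its norm is at most $2h\Gamma$. So the Hessian there differs from the Hessian at $0$ by at most $432h\Gamma^5\le1/(2\Gamma^2)$.

Let $a$ and $a'$ differ only in block $\ell$, with $u=a_\ell-a'_\ell\ne0$. We bound the kernel
$$k(a_\ell,a'_\ell)=\mathbb E_x\big[\Phi(a,x)\overline{\Phi(a',x)}\big].$$
Choose $j$ with $|(G_\ell u)_j|\ge\|u\|/\Gamma^2$, and fix all coordinates of $x$ except $z=x_j$. Put
$$\varphi(z)=\lambda\big(f(ha,hx)-f(ha',hx)\big),\qquad\Lambda=\lambda h^2(G_\ell u)_j.$$
Integrating the Hessian from $a'$ to $a$ gives $|\varphi'(z)-\Lambda|\le|\Lambda|/2$ for $|z|\le2$.

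Assume $\Lambda>0$; otherwise use the lower half-plane. Deform $[-1,1]$ into the path through $-1,\ -1+\mathbf i,\ 1+\mathbf i,\ 1$, which has length $4$. At a point of height $s$ on this path, $|1-z^2|\le3s$. Also $\operatorname{Im}\varphi(z)\ge s\Lambda/2$, because $\varphi$ is real on the real axis and $\operatorname{Re}\varphi'\ge\Lambda/2$. Therefore
$$\Big|\int_{-1}^1e^{\mathbf i\varphi(z)}c_d(1-z^2)^d\,dz\Big|\le4d\max_{s\ge0}(3s)^de^{-s\Lambda/2}\le\Big(\frac{12d}{\Lambda}\Big)^d.$$
Averaging over the other coordinates of $x$ gives
$$|k|\le\min\{1,(\tau/\|u\|)^d\},\qquad\tau=\frac{12d\Gamma^2}{\lambda h^2}.$$

For fixed $a_\ell$, the density bound gives $\Pr[\|u\|\le s]\le(2ds)^d$. Hence $\Pr[|k|>s]\le\gamma/s$, and
$$\mathbb E_{a'_\ell}|k|\le\int_0^1\min\{1,\gamma/s\}\,ds=\beta.$$
The left side of (3) equals $\mathbb E[\overline{g(a_\ell)}g(a'_\ell)k(a_\ell,a'_\ell)]$. The claim follows from the symmetry of $|k|$ and the inequality $2|g(a_\ell)g(a'_\ell)|\le|g(a_\ell)|^2+|g(a'_\ell)|^2$. ∎

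**Lemma 8.3** (Cost of estimation). *There is an absolute constant $c$ with the following property. Let $f$ be $\Gamma$-admissible and $L=\log(1/\epsilon)\ge2$. Suppose a solver estimates $f$ within $\epsilon$, with probability at least $3/5$, at every real point of the ball. Then*
$$T\ge\frac M2\Big\lceil\frac{d\,(L-c\log(\Gamma L))}{2w}\Big\rceil.$$

*Proof.* Take $\lambda=1/(2\epsilon)$ in Lemma 8.2, so that $\gamma=(\Gamma_1\epsilon)^d$ with $1\le\Gamma_1\le\Gamma^{O(1)}$. Put $t=\lfloor2T/M\rfloor$. The claim is immediate if $\Gamma_1\epsilon>1$ or $t\ge dL$, so assume neither holds. Then $\beta\le(\Gamma_1\epsilon)^d(1+dL)$.

Run the solver at $(ha,hx)$, and turn its estimate $\hat f$ into $\zeta=e^{\mathbf i\lambda\hat f}$. We have
$$\operatorname{Re}\mathbb E[\zeta\overline\Phi]\ge\tfrac35\cos\tfrac12-\tfrac25>\tfrac18.$$
Lemma 8.1 now gives $1\le128M(1+dL)^2\,4^{wt}(\Gamma_1\epsilon)^d$. Taking logarithms, $2wt\ge d(L-c\log(\Gamma L))$. Finally, $t$ is an integer and $T\ge Mt/2$. ∎

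### 8.3 Combine

**Theorem 8.4** (Lower bound near every regular SDP). *There is an absolute constant $c$ with the following property. Let $\mathcal I_0$ be $K$-regular, $0<\rho\le1/(40K^3)$ and $L=\log(1/\epsilon)\ge2$. Put $L'=L-c\log(L/\rho)$. Suppose that on every instance within distance $\rho$ of $\mathcal I_0$, a solver finds an $\epsilon$-solution with probability at least $3/5$.*

1. *If each $A_i$ has its own device, then $T\ge\dfrac{mdL'}{4w}$.*
2. *If each entry $(A_i)_{jk}$ with $j\le k$ has its own device, as in a raw array, and all diagonal entries of $X^*$ are at least $1/K$, then $T\ge\dfrac{mn(n+1)}4\Big\lceil\dfrac{L'}{2w}\Big\rceil$.*

*Both bounds also hold for estimating $\mathrm{OPT}$ within $\epsilon$.*

*Proof.* We may assume $L'>0$. We first move the dual solution away from zero. Let $\theta=\rho/(2K^2)$, and choose $\theta_i\in\{\pm\theta\}$ with $|y_i^*+\theta_i|\ge\theta$. Replace $C$ by $C_1=C+\sum_i\theta_iA_i$. The new instance is within $\rho/2$ of $\mathcal I_0$. By uniqueness in Lemma 6.2, its solution is $(X^*,y,S^*)$ with $y_i=y_i^*+\theta_i$.

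For part 1, identify $\mathcal T$ isometrically with $\mathbb R^d$. For $a_i,x\in\mathcal T$, define
$$f(a,x)=v\big(A_1+a_1,\dots,A_m+a_m,\ b+\mathcal A(x),\ C_1+R(x)\big),$$
where $\mathcal A$ and $R$ belong to $\mathcal I_0$. Each device can form its matrix from $a_i$, and the solver can form its data from $x$.

This parametrization is $2K^2$-Lipschitz. With $\Gamma=4K^3/\rho$, it maps the ball of radius $1/\Gamma$ to within $3\rho/4$ of $\mathcal I_0$. There $|f|\le4K^2\le\Gamma$. The number of variables is at most $(m+1)n^2\le\Gamma$. By Lemma 6.3, $G_i=-y_iI_d$, and $|y_i|\ge1/\Gamma$. So $f$ is $\Gamma$-admissible.

By (2), an $\epsilon$-solution estimates $f$ within $2K^2\epsilon$. Apply Lemma 8.3 with $M=m$, using $K\le\Gamma\le\rho^{-2}$.

For part 2, let $a_i$ range over all symmetric matrices. Give each device the coefficient of one standard orthonormal basis matrix $Y_{jk}$, in the original coordinates. By Lemma 6.3, its mixed Hessian is the vector $-y_iP_{\mathcal T}Y_{jk}$.

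Let $P$ project onto the range of $X^*$. Then $P\cdot P_{\mathcal T}(Y)=PY$ for every symmetric $Y$, and $X^*\preceq KP$. So
$$\|P_{\mathcal T}Y_{jk}\|_F^2\ge\|PY_{jk}\|_F^2=\tfrac12(P_{jj}+P_{kk})\ge K^{-2}.$$
Since $\theta/K\ge1/\Gamma$, the function is again $\Gamma$-admissible. Apply Lemma 8.3 with $mn(n+1)/2$ blocks of dimension one. ∎

In particular, $L'\ge L/2$ once $\epsilon\le\rho^{c'}$, for an absolute constant $c'$.

**Remark 8.5** (Finite inputs). The bounds persist if the solver only handles entries that are multiples of $2^{-\lceil L\rceil}$. Each party rounds its own data, which moves the instance by at most $K^2\epsilon$. When $L'>0$ this is less than $\rho/8$. By Cauchy's estimate, the value then moves by at most $\rho^{-O(1)}\epsilon$, so only $c$ changes.

**Remark 8.6** (Joint block encodings). Suppose a solver with success probability $2/3$ also makes $T'$ free calls to a unitary that is a $\Lambda$-Lipschitz function of the entire instance. Take $\rho\le1/(100\Lambda T')$. Replacing this unitary by its value at $\mathcal I_0$ changes the final state by at most $1/100$, so Theorem 8.4 still applies. For polynomial $K$, $\Lambda$ and $T'$, the radius can remain inverse polynomial.

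## 9 Classical solver with matching cost

In this section, $O(\cdot)$ hides constants that depend only on $\mathcal I_0$.

**Theorem 9.1** (Upper bound near every regular SDP). *Every regular $\mathcal I_0$ has a neighborhood on which the following holds for all sufficiently small $\epsilon$, with $L=\log(1/\epsilon)$. A deterministic classical solver and classical devices, all knowing $\mathcal I_0$, find $y$ with $S(y)\succeq0$ and $b^\top y\le\mathrm{OPT}+\epsilon$. They exchange $mdL+O(\sqrt L)$ bits in $O(\sqrt L)$ messages, and so use at most $mdL/w+O(\sqrt L)$ queries.*

We work in the block basis of Section 6, with parameters
$$B=\lceil\sqrt L\rceil,\quad q=2^{-B},\quad k=\lceil L/(2B)\rceil+1,\quad\delta=q^k,\quad\sigma=\delta^2/q.$$
Thus $kB=L/2+O(\sqrt L)$, $\delta^2=o(\sigma)$ and $\sigma\le\min\{\delta,q\epsilon\}$. To *round to* $s$ means to round each entry to a multiple of $s$. We write $U_j$ and $V_j$ for the matrices formed from $Z_j$.

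**Algorithm 1.**

1. Device $i$ sends $\widetilde A_i$, its matrix rounded to $q^2$. The solver computes $\xi^\sharp$ for the rounded instance and rounds it to $q^2$, obtaining $\xi_2$. Let $\widetilde J$ be that instance's derivative $\Psi'(\xi_2)$.
2. For $j=2,\dots,k$, with $\xi_j=(y_j,W_j,Z_j)$:
   - The solver sends $Z_j$ to every device.
   - Device $i$ reports $P_{\mathcal T}(U_j^\top(A_i-\widetilde A_i)U_j)$, rounded to $q^{j+1}$.
   - If $j<k$, the solver uses the reports to form $\widetilde\Psi_j=\Psi(\xi_j)+O(q^{j+1})$. It sets $\xi_{j+1}=\xi_j-\widetilde J^{-1}\widetilde\Psi_j$, rounded to $q^{j+1}$.
3. Each device refines the upper-left block of its last report to precision $\delta^2$. The solver now knows symmetric matrices $\widetilde G_i=V_k^\top A_iV_k+O(\delta^2)$.
4. Output the point $\hat y$ nearest to $y_k$ with $\sum_i\hat y_i\widetilde G_i-V_k^\top CV_k=\sigma I$.

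After the first pass of Step 2, each message is sent as a difference from the previous one.

*Proof of Theorem 9.1.* Choose the neighborhood so small that the inverse and the right inverse from Lemma 6.4 stay uniformly bounded.

**Convergence.** Let $\xi^\sharp=(y^\sharp,W^\sharp,Z^\sharp)$ belong to the true instance, and put $e_j=\|\xi_j-\xi^\sharp\|$. Analytic dependence gives $e_2=O(q^2)$ and $\widetilde J=\Psi'(\xi^\sharp)+O(q^2)$. By Taylor's theorem, there is a constant $c_1$ with $e_2\le3c_1q^2$ and
$$e_{j+1}\le c_1(q^2e_j+e_j^2+q^{j+1})\qquad\text{whenever }e_j\le1.$$
If $e_j\le3c_1q^j$, $j\ge2$ and $q$ is small, each of the three terms is at most $q^{j+1}$. By induction, $e_j\le3c_1q^j$ for all $j$. In particular $e_k=O(\delta)$.

**Feasibility.** We have $S(y^\sharp)V^\sharp=0$. So the equation in Step 4 has residual $O(\delta)$ at $y_k$. Its linear part has a bounded right inverse, which gives $\hat y=y^\sharp+O(\delta)$. Consequently
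$$U_k^\top S(\hat y)U_k=\begin{bmatrix}\sigma I+O(\delta^2)&O(\delta)\\O(\delta)&S(\hat y)_{22}\end{bmatrix},\qquad S(\hat y)_{22}\succeq S_2/2.\tag{5}$$
The Schur complement is $\sigma I+O(\delta^2)\succ0$, so $S(\hat y)\succ0$. If $r=n$, only the first block is present.

**Optimality.** Write $V^\sharp=U_k\begin{bmatrix}I\\Z^\sharp-Z_k\end{bmatrix}$. By (1) and (5), the gap is
$$\langle W^\sharp,V^{\sharp\top}S(\hat y)V^\sharp\rangle=O(\sigma)=O(q\epsilon)\le\epsilon.$$

**Cost.** Step 1 and the first pass of Step 2 use $O(B)$ bits. The entries of $Z_j-Z_{j-1}$ are multiples of $q^j$ of size $O(q^{j-1})$, so each takes $B+O(1)$ bits.

Before rounding, a report is an $O(q^2)$-Lipschitz function of $Z_j$. So reports $j-1$ and $j$ differ by $O(q^j)$, in multiples of $q^{j+1}$. Each entry again takes $B+O(1)$ bits. Step 3 takes at most $kB+O(1)$ bits per entry. The total for one device is
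$$\Big(r(n-r)+d+\frac{r(r+1)}2\Big)kB+O(\sqrt L)=dL+O(\sqrt L).$$
There are $O(k)$ messages, whose lengths are fixed in advance. A message of $s$ bits takes $\lceil s/w\rceil$ queries. ∎

Theorems 8.4 and 9.1 together prove Theorem 1.2.

## A Well-conditioned SDP Instances

The central point $y(\eta)$ minimizes $\eta b^\top y-\log\det S(y)$. The Hessian of this function is $H=\mathsf A(S^{-1}\otimes S^{-1})\mathsf A^\top$. Call an instance with $b\ne0$ *$\kappa$-well-conditioned* if $\mathsf A$ has full row rank, the central path exists, and $\mathsf A$, $S$ and $H$ have condition number at most $\kappa$ for all $\eta>0$. These are the three condition numbers in [HJS+22b, Theorem 8.5]. As in the appendix of that paper, we measure conditioning on the central path of the input program.

**Theorem A.1** (Lower bound). *There is an absolute constant $c$ such that the following holds for $3\le m\le n(n-1)/2$ and $\epsilon\le n^{-c}$. Under separate storage, finding $\epsilon$-solutions of $4$-well-conditioned instances with probability at least $3/5$ takes $\Omega(m^2\log(1/\epsilon)/w)$ queries.*

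*For $m$ above an absolute constant, it takes $\Omega(m^2/w)$ queries even if all entries have $O(\log n)$ bits and their absolute values are known in advance.*

*Proof.* Let $k=\lfloor(m-1)/2\rfloor$. Choose powers of two $\alpha$ and $\delta$ with $1\le\alpha\sqrt n<2$ and $n^{-3}/2<\delta\le n^{-3}$. Let $E_1,\dots,E_{m-1}$ be distinct matrices of the form $e_je_l^\top+e_le_j^\top$ with $j<l$. For $a\in[-1,1]^{k\times k}$, set
$$A_i=E_i+\delta\sum_{j=1}^ka_{ij}E_{k+j}\quad(i\le k),\qquad A_i=E_i\quad(k<i<m),\qquad A_m=\alpha I,$$
and take $C=\sum_{i\le k}E_i$ and $b=\alpha n\,e_m$.

Since $\|\delta a\|\le\delta k\le1/4$, all singular values of $\mathsf A$ lie in $[1,2]$. Define $y^*$ by $y_i^*=1$ and $y^*_{k+j}=-\delta\sum_ia_{ij}$ for $i,j\le k$, with all other coordinates zero. Then $S(y^*)=0$ and $\mathcal A(I)=b$. So $y^*$ is optimal and $\mathrm{OPT}=0$. The central path is
$$y(\eta)=y^*+\frac{e_m}{\alpha\eta},\qquad S=\frac I\eta,\qquad H=\eta^2\mathsf A\mathsf A^\top.$$
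The instance is therefore $4$-well-conditioned.

An $\epsilon$-solution has $\operatorname{tr}S(y)=b^\top y\le\epsilon$ and $S(y)\succeq-\epsilon I$. Hence $\|y-y^*\|\le\|S(y)\|_F\le3n\epsilon$. For any $x\in[-1,1]^k$, the number $-\delta^{-1}\sum_jx_jy_{k+j}$ then estimates
$$f(a,x)=\sum_{i,j}a_{ij}x_j$$
within $3n^5\epsilon$. This function is $(k^2+k)$-admissible with $M=d=k$. Lemma 8.3 gives the first claim.

For the second claim, draw $a\in\{\pm1\}^{k\times k}$ and $x\in\{0,1\}^k$ uniformly. All absolute values in the instance are now fixed. The solver recovers the integer $f(a,x)$, and hence the parity $\Phi=\prod_{i,j}a_{ij}^{x_j}$. By Parseval's identity, (3) holds with $\beta=2^{-k}$. Lemma 8.1 gives
$$\tfrac1{25}\le2k(t+1)4^{wt}2^{-k}\le2k\,8^{wt}2^{-k}.$$
So $t=\Omega(k/w)$, and $T\ge kt/2=\Omega(m^2/w)$. ∎

**Consequence for [HJS+22b].** That paper uses the QRAM structures of [KP17], which store entries and partial sums of their magnitudes raised to a power. The second claim covers all such sums, including those taken across different constraints. Initialization is no obstacle on our family. At the starting value $\eta=1/(n+2)$, the known central point for $a=0$ is within $O(1/n)$ of the true one in the Hessian norm.

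With polylogarithmic word length and $\epsilon=n^{-c}$, every solver needs $m^2/\mathrm{polylog}(n)$ queries. This contradicts the bound in Theorem 1.2 of that paper for $m\ge n^{1.5+\Omega(1)}$, with $\kappa$ measured as above.

One gap is in the proof of its gradient estimate, Lemma 8.2 there. That proof treats $\|\eta b-\mathsf A\,\mathrm{vec}(S^{-1})\|$ as comparable to $\|\mathsf A\,\mathrm{vec}(S^{-1})\|$. On the central path, the first norm is zero and the second is $\eta\|b\|$. Rescaling $b$ does not remove this cancellation.

**Theorem A.2** (Upper bound). *Consider a $\kappa$-well-conditioned instance with $\|\mathsf A\|\ge1$ and $\|\mathsf A\|,\|b\|,\|C\|_F\le n^{O(1)}$. Each of $A_1,\dots,A_m,C$ can be preprocessed separately in nearly linear time, using a shared seed, so that the following holds. A classical algorithm finds an $\epsilon$-solution with probability at least $2/3$, using $\widetilde O(m^2\kappa\log(n/\epsilon))$ arithmetic operations.*

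*Proof.* On the central path, $\eta b=\mathcal A(S^{-1})$. So $\eta\|b\|\le\|\mathsf A\|\sqrt n/\lambda_{\min}(S)$, and
$$\|S(y(\eta))\|\le\frac{\kappa\sqrt n\,\|\mathsf A\|}{\eta\|b\|}\longrightarrow0\qquad(\eta\to\infty).$$
The affine space of slack matrices is closed, so $S(y^*)=0$ for some $y^*$. This point is optimal, because $b^\top(y-y^*)=\langle S(y(1))^{-1},S(y)\rangle\ge0$ for every feasible $y$. It remains to solve the consistent system $\mathsf A^\top y=\mathrm{vec}(C)$.

By [NN13], there is a random matrix $\mathsf G$ with $m\,\mathrm{polylog}(m)$ rows and $\mathrm{polylog}(m)$ nonzeros per column that has the following property. For any fixed $m$-dimensional subspace, with probability at least $2/3$ it preserves all norms in that subspace within a factor $1\pm\frac12$.

Store $\mathsf G\,\mathrm{vec}(A_i)$ for each $i$, and $\mathsf G\,\mathrm{vec}(C)$. With the stated probability, $\mathsf G\mathsf A^\top$ has condition number at most $3\kappa$, and $y^*$ is the unique solution of $\mathsf G\mathsf A^\top y=\mathsf G\,\mathrm{vec}(C)$. Conjugate gradient on the normal equations reaches
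$$\|y-y^*\|\le\frac{\epsilon}{\|b\|+\|\mathsf A\|}$$
in $O(\kappa\log(n\kappa/\epsilon))$ iterations, each costing $\widetilde O(m^2)$ operations. Such a $y$ is an $\epsilon$-solution. ∎
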